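# A SHORT PROOF OF APPROXIMATION-PRESERVING CONSISTENT CLUSTERING WITH CONSTANT AMORTIZED RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent clustering algorithm serves a growing dataset with $k$ centers that seldom change. Anonymous (2027) converts any offline $\alpha$-approximation for $(k,z)$-clustering into an online $(1+\varepsilon)\alpha$-approximation with bounded center recourse. That proof certifies each center at every distance scale and then counts repairs to the certificates. We give a short, self-contained proof that uses no distance scales. It follows the clusters as weighted sets and measures their movement in Jaccard distance. Two static inequalities suffice. A clustering with no cheap merge is close to every clustering of comparable cost, and the best center of a slightly trimmed cluster is nearly optimal for every nearby set. The argument also strengthens the theorem. Over $m$ weighted insertions the recourse is $k+O_z(m/\varepsilon^{z+1})$, with no dependence on the aspect ratio, the growth of the optimum, or $\alpha$. The power of $1/\varepsilon$ falls from 3 to 2 for $k$-median and from 5 to 3 for $k$-means.

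## 1 INTRODUCTION

Cluster centers are often inputs to other computations, so replacing one has a price. When points arrive over time, an offline solver may return unrelated centers on consecutive datasets. Consistent clustering asks for a good solution after every arrival together with small *recourse*, the total number of centers opened (Lattanzi & Vassilvitskii, 2017).

We consider $(k,z)$-clustering, in which each point pays the $z$th power of its distance to the closest center. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Chan et al. (2025) turn an offline $\alpha$-approximation into a consistent $(1+\varepsilon)\alpha^2$-approximation. The main theorem of Anonymous (2027) lowers the factor to $(1+\varepsilon)\alpha$.

Most of that proof concerns when an old center may replace a new one. The decision is geometric, and the relevant distance scale is unknown when the old center is chosen. Each center therefore carries a witness of local optimality at all scales. Insertions invalidate witnesses, and repairing one witness can invalidate another. The analysis must show that repairs terminate, preserve cost, and are rare.

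**Our contributions.** We prove the theorem with a different algorithm, which reuses a center when its cluster still consists of nearly the same points by weight. This notion of closeness obeys the triangle inequality, so the problem separates into two independent parts.

The first part maintains a partition. Each arrival becomes a singleton cluster, and the cheapest merge makes room for it. When the cost becomes too high, we adopt the partition of the offline solver. Some merge must then have been expensive, which forces the two partitions to be close.

The second part chooses centers. It computes a center with one one-center minimization and keeps it until the cluster has moved by a fixed amount. Recourse is then bounded by the total movement of the partition.

Witnesses and their repair, separated pairs, graph coloring, and growth restarts are all unnecessary. The logarithmic factors they introduce also leave the bound. Appendices A to C contain the complete proof, which invokes no earlier result on clustering.

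## 2 RELATED WORK

**Consistent and dynamic clustering.** Fichtenberger et al. (2021) introduced multiscale robust centers. They also introduced the dichotomy on which our argument rests: either centers can be closed cheaply to make room for arrivals, or all good solutions resemble the current one. Chan et al. (2025) and Anonymous (2027) develop this method into offline-to-online conversions. Bhattacharya et al. (2025) extend it to insertions and deletions and already dispense with restarts triggered by cost growth. Fan (2026) obtains worst-case bounds. These last two works give constant-factor approximations, use robust centers, and have recourse per update polylogarithmic in the aspect ratio.

The closest work is Anonymous (2027). We keep its model, its use of the nearest facility to serve an arrival, and its pricing of a deletion by reassigning a whole cluster. The count of disjoint balls in our Appendix A adapts the packing step in its Appendix A.

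**Stability of partitions.** Ostrovsky et al. (2012) show that near-optimal Euclidean $k$-means partitions are close in symmetric difference when $k-1$ centers cost much more than $k$. Awasthi et al. (2010) study instances in which moving one optimal cluster to another optimal center is expensive. Theorem 4.1 is an inequality in this tradition. It holds for arbitrary clusterings and requires no assumption on the instance.

**Merging and trimming.** Greedy merging goes back at least to Ward (1963), and Chrobak et al. (2006) analyze greedy center removal for $k$-median. Trimming is a classical way to make centers robust (Cuesta-Albertos et al., 1997). Distant points are also discarded in sublinear algorithms for power means (Cohen-Addad et al., 2021). Our proof of the Jaccard triangle inequality is the standard min-hash argument (Broder, 1997; Charikar, 2002).

## 3 MODEL AND MAIN RESULTS

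Fix a metric space $(\mathcal X,d)$, a finite nonempty set $\mathcal F\subseteq\mathcal X$ of facilities, an integer $k\ge2$, and a real $z\ge1$. A *record* $p$ has a location in $\mathcal X$ and a weight $w_p>0$. Records are distinct objects even when they share a location. For a finite set $S$ of records and a nonempty $C\subseteq\mathcal F$, put

$$
\operatorname{wt}(S)=\sum_{p\in S}w_p,\qquad F_S(C)=\sum_{p\in S}w_p\,d(p,C)^z,\qquad \mathrm{OPT}(S)=\min_{1\le|C|\le k}F_S(C).
$$

We abbreviate $F_S(\{c\})$ to $F_S(c)$ and write $\pi(p)$ for a facility nearest to $p$. Ties are broken by a fixed rule throughout.

The input is a dataset $P^{(0)}$ followed by records $p_1,\dots,p_m$, and $P^{(t)}$ denotes the data after $t$ arrivals. At time $t$ the algorithm reports a set $C_t$ of at most $k$ facilities. Its recourse is

$$
\Gamma=|C_0|+\sum_{t=1}^m|C_t\setminus C_{t-1}|.
$$

An *oracle* maps a dataset $P$ to a nonempty set $V$ of at most $k$ facilities. A call *succeeds* if $F_P(V)\le\alpha\,\mathrm{OPT}(P)$, where $\alpha\ge1$.

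**Theorem 3.1 (Online conversion).** *Let $0<\beta,\eta\le1$. There is an online algorithm with at most $k$ centers such that, if its oracle calls succeed,*

$$
F_{P^{(t)}}(C_t)\le(1+\beta)(1+\eta)\,\alpha\,\mathrm{OPT}(P^{(t)})\qquad\text{for all }t.\tag{1}
$$

*Whether or not they succeed,*

$$
\Gamma\le k+O_z\!\left(\frac{m}{\beta\eta^{z}}\right).\tag{2}
$$

*The algorithm calls the oracle $m+1$ times, once per prefix, and its rule for freeing a center makes no call. Its only other optimization over $\mathcal F$ is by nearest-facility queries and exact weighted one-center minimization.*

**Corollary 3.2 (Single accuracy parameter).** *For $0<\varepsilon\le1$, the choice $\beta=\eta=\varepsilon/3$ gives a $(1+\varepsilon)\alpha$-approximation with recourse $k+O_z(m/\varepsilon^{z+1})$.*

**Comparison with the original theorem.** Theorem 3.1 of Anonymous (2027) assumes $\beta<1$, $\eta\le1/20$, and $\mathrm{OPT}(P^{(0)})>0$. It permits the same operations and has the bounds in Table 1, where

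$$
H=1+\log_2\frac{\mathrm{OPT}(P^{(m)})}{\mathrm{OPT}(P^{(0)})},\qquad L=1+\log_2\frac{\max_{x,y\in\mathcal F}d(x,y)}{\min_{x\ne y\in\mathcal F}d(x,y)}.
$$

Since $H,L,\alpha\ge1$ and $\eta\le1$, our theorem implies it for every choice of parameters. Our algorithm always uses the full allowance of oracle calls, whereas the original may use fewer.

*Table 1: The two conversions. Hidden constants depend only on $z$.*

| Conversion | Approximation | Recourse | Oracle calls |
|---|---|---|---|
| Anonymous (2027) | $(1+\beta)(1+\eta)^2\alpha$ | $O_z\big(kHL+\alpha mL/(\beta\eta^{2z})+mL^2\big)$ | at most $m+1$ |
| Theorem 3.1 | $(1+\beta)(1+\eta)\alpha$ | $k+O_z\big(m/(\beta\eta^{z})\big)$ | $m+1$ |

Finiteness of $\mathcal F$ is used only to ensure that minima are attained. The theorem therefore also holds for $k$-means with $\mathcal F=\mathcal X$ a Euclidean space, where the one-center minimizer is the weighted mean. This case needs no grid and no bound on the domain or the weights.

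## 4 GREEDY MERGING

We first define how far a partition moves. The *Jaccard distance* between finite sets of records is

$$
J(S,T)=\frac{\operatorname{wt}(S\triangle T)}{\operatorname{wt}(S\cup T)}\in[0,1],\qquad J(\emptyset,\emptyset)=0.
$$

A *clustering* $\mathcal A=(A_i,a_i)_{i=1}^k$ of a dataset is a partition into clusters $A_i$, each with a center $a_i\in\mathcal F$. Clusters may be empty, centers may repeat, and a record need not be assigned to its closest center. Define the cost and the *merge price* by

$$
F(\mathcal A)=\sum_iF_{A_i}(a_i),\qquad \mu(\mathcal A)=\min_{i\ne j}F_{A_i}(a_j).
$$

For another clustering $\mathcal B=(B_i,b_i)_{i=1}^k$, possibly of a different dataset, let

$$
\Delta(\mathcal A,\mathcal B)=\min_{\sigma}\sum_iJ(A_i,B_{\sigma(i)}),
$$

where $\sigma$ ranges over permutations. Both $J$ and $\Delta$ are symmetric and satisfy the triangle inequality (Appendix A). Altering $r$ clusters moves a clustering by at most $r$. The algorithm never computes $\Delta$.

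To insert a record $p$, the rule $\mathrm{MergeInsert}(\mathcal A,p)$ takes a pair $(i,j)$ attaining $\mu(\mathcal A)$, moves all of $A_i$ into $A_j$, and replaces $(A_i,a_i)$ by $(\{p\},\pi(p))$. The result $\mathcal A'$ satisfies

$$
F(\mathcal A')\le F(\mathcal A)+\mu(\mathcal A)+w_p\,d(p,\mathcal F)^z,\qquad \Delta(\mathcal A,\mathcal A')\le2.\tag{3}
$$

A low merge price makes this insertion cheap. A high merge price nearly determines the partition.

**Theorem 4.1 (Partition stability).** *Any two clusterings $\mathcal A,\mathcal B$ of the same dataset satisfy*

$$
\mu(\mathcal A)\,\Delta(\mathcal A,\mathcal B)\le2\cdot8^z\,\big(F(\mathcal A)+F(\mathcal B)\big).
$$

**Proof idea.** Surround each $a_i$ by the open ball reaching halfway to the closest other center of $\mathcal A$. If the ball holds one center of $\mathcal B$, compare $A_i$ with that center's cluster. If it holds none, compare $A_i$ with the empty set. Every record in the symmetric difference is far from one of its two centers, so the two costs pay for the disagreement. Balls holding several centers are no more numerous than balls holding none. Appendix A gives the calculation.

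## 5 CONVERSION AND RECOURSE ANALYSIS

The algorithm maintains an internal clustering, whose centers serve only to measure costs and merge prices. The reported centers are computed from stored copies of clusters, called *references*.

**Trimmed centers.** For $z>1$, a light but distant record can pull the optimal center of a cluster far from the remaining records. We remove such records before optimizing. Define $\tau,\gamma>0$ by

$$
(1+\tau)^z=1+\eta/4^z,\qquad \gamma=\tau^z/2^{z+1}.\tag{4}
$$

Then $\eta/(2z4^z)\le\tau\le\eta$, so $\gamma=\Theta_z(\eta^z)$ and $\gamma\le1/4$.

For a nonempty set $S$ of records and a facility $x$, let $K_x$ be the portion of $S$ of weight $(1-\gamma)\operatorname{wt}(S)$ closest to $x$. To obtain this exact weight, one record may be cut into two records at the same location. Among the facilities $x\in\{\pi(p):p\in S\}$, choose one minimizing $F_{K_x}(x)$, and put $K=K_x$. This takes only nearest-facility queries, sorting, and summation. The *trimmed center* of $S$ is

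$$
c(S)=\arg\min_{u\in\mathcal F}F_K(u).
$$

Let $c(\emptyset)$ be any fixed facility.

**Theorem 5.1 (Center reuse).** *If $J(S,T)\le\gamma$, then $F_T(c(S))\le(1+\eta)F_T(v)$ for every $v\in\mathcal F$.*

Trimming makes the optimal cost of $K$ at most $3^zF_T(v)$. Since $K$ and $T$ share almost all their weight, exchanging their centers barely changes the sum of their costs. The exchange cannot help $K$, so it can barely hurt $T$. Appendix B gives the proof.

> **Algorithm 1: Online conversion by merging and lazy centers**
>
> Write $\mathcal V_t$ for the clustering that assigns each record of $P^{(t)}$ to a closest center in the oracle's answer on $P^{(t)}$, padded with empty clusters to length $k$.
>
> **At time $0$,** set $\mathcal A_0=\mathcal V_0$ and $M_0=F(\mathcal V_0)$. Each cluster takes a copy of itself as its reference.
>
> **When $p_t$ arrives:**
>
> 1. Set $\ell_t=w_{p_t}d(p_t,\mathcal F)^z$ and $M_t=\max\{M_{t-1}+\ell_t,\ F(\mathcal V_t)\}$.
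> 2. Let $\mathcal A'=\mathrm{MergeInsert}(\mathcal A_{t-1},p_t)$. If $F(\mathcal A')\le(1+\beta)M_t$, set $\mathcal A_t=\mathcal A'$. Otherwise *reset* to $\mathcal A_t=\mathcal V_t$.
> 3. For each of the $k$ clusters $A$ of $\mathcal A_t$, find a reference $S$ of time $t-1$ minimizing $J(S,A)$. If $J(S,A)\le\gamma$, then $A$ takes $S$ as its reference. Otherwise $A$ is *renewed* and takes a copy of itself.
>
> **At every time $t\ge0$,** report $C_t=\{c(S): S\text{ is the reference of a cluster of }\mathcal A_t\}$.

**Quality.** The benchmark $M_t$ is nondecreasing and, when the oracle succeeds, stays at most $\alpha\,\mathrm{OPT}(P^{(t)})$. Step 2 loses a factor $1+\beta$ against it, and Step 3 loses a factor $1+\eta$.

**Movement of the partition.** Suppose a reset occurs at time $t$, which is $h$ arrivals after the previous reset. The $h$ intervening merge prices sum to more than $\beta M_t$, so one exceeds $\beta M_t/h$. Theorem 4.1, applied at that moment, shows that the reset moves the partition by $O_z(h/\beta)$. The total movement is therefore $O_z(m/\beta)$.

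**Amortized renewals.** A new center is reported only after a renewal, and each renewal is paid for by $\gamma$ units of movement. This gives $\Gamma\le k+O_z(m/(\beta\gamma))$. Appendix C proves these three claims.

## 6 THE COST OF CONSISTENCY

For fixed accuracy, the linear bound (2) cannot be improved on general weighted streams. The example uses geometric growth, in the spirit of the lower bound of Lattanzi & Vassilvitskii (2017).

**Proposition 6.1 (Linear recourse is necessary).** *For all $k,m$ and $\rho\ge1$, there is an instance on which every sequence of $\rho$-approximate solutions has $\Gamma\ge k+m$.*

*Proof.* Take facilities $x_0,\dots,x_{k+m}$ at mutual distance one, with a record of weight $(\rho+1)^i$ at $x_i$. The first $k+1$ records form $P^{(0)}$, and the others arrive in order. Then

$$
\rho\,\mathrm{OPT}(P^{(t)})=\rho\sum_{i=0}^t(\rho+1)^i<(\rho+1)^{t+1}.
$$

This forces $C_t=\{x_{t+1},\dots,x_{t+k}\}$ for every $t$. ∎

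## 7 CONCLUSION

Measuring the movement of clusters in Jaccard distance reduces approximation-preserving consistent clustering to one inequality about partitions and one about a single center. The resulting amortized recourse depends only on $z$ and the accuracy. We do not determine the best power of $1/\varepsilon$. The proof also uses monotonicity of the optimum, so it does not cover deletions of records.

## A PARTITION DISTANCE AND STABILITY PROOF

**Triangle inequalities.** Give each record $p$ an independent exponential clock of rate $w_p$. Let $g(S)$ be the record of $S$ whose clock rings first, with a dummy value for $S=\emptyset$. Then $g(S)\ne g(T)$ exactly when the first record of $S\cup T$ lies in $S\triangle T$. Hence $J(S,T)=\Pr[g(S)\ne g(T)]$, and a union bound gives the triangle inequality for $J$. Composing permutations gives it for $\Delta$.

We also use the following consequence of convexity, valid for all $x,y,p\in\mathcal X$:

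$$
d(x,y)^z\le2^{z-1}\big(d(x,p)^z+d(p,y)^z\big).\tag{5}
$$

*Proof of Theorem 4.1.* Write $\mu=\mu(\mathcal A)$. We may assume $\mu>0$, so no $A_i$ is empty. Let $r_i=\min_{j\ne i}d(a_i,a_j)$. The open balls $O_i=\{x:d(x,a_i)<r_i/2\}$ are pairwise disjoint. Let $n_i$ count the indices $j$ with $b_j\in O_i$. Since $\sum_in_i\le k$, there are at most as many indices with $n_i\ge2$ as with $n_i=0$.

Put $I=\{i:n_i\le1\}$. For $i\in I$, let $B_i'$ be the cluster of $\mathcal B$ whose center lies in $O_i$ if $n_i=1$, and let $B_i'=\emptyset$ if $n_i=0$. Match $A_i$ with $B_i'$ whenever $n_i=1$, and complete the matching arbitrarily. Each remaining pair contributes at most one. The number of these pairs is at most twice the number of indices with $n_i=0$, and each such index has $J(A_i,B_i')=1$. Thus

$$
\Delta(\mathcal A,\mathcal B)\le2\sum_{i\in I}J(A_i,B_i').\tag{6}
$$

For a record $p$, let $e_p$ be the distance between its center in $\mathcal A$ and its center in $\mathcal B$. By (5),

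$$
\sum_pw_pe_p^z\le2^{z-1}\big(F(\mathcal A)+F(\mathcal B)\big).\tag{7}
$$

Fix $i\in I$. A record of $A_i\setminus B_i'$ has $\mathcal A$-center $a_i$ and a $\mathcal B$-center outside $O_i$. A record of $B_i'\setminus A_i$ has a $\mathcal B$-center inside $O_i$ and an $\mathcal A$-center at distance at least $r_i$ from $a_i$. In both cases $r_i\le2e_p$.

Sending $A_i$ to the center closest to $a_i$ among the others and applying (5) gives

$$
\mu\le2^{z-1}\big(F_{A_i}(a_i)+\operatorname{wt}(A_i)\,r_i^z\big).
$$

Multiply by $J(A_i,B_i')$, which is at most $1$ and at most $\operatorname{wt}(A_i\triangle B_i')/\operatorname{wt}(A_i)$. We obtain

$$
\mu\,J(A_i,B_i')\le2^{z-1}\Big(F_{A_i}(a_i)+2^z\sum_{p\in A_i\triangle B_i'}w_pe_p^z\Big).
$$

A record lies in one $A_i$ and in at most one $B_i'$, so it occurs in at most two of these sums. Summing over $I$ and using (6) and (7),

$$
\mu\,\Delta(\mathcal A,\mathcal B)\le2^z\Big(F(\mathcal A)+2^{z+1}\sum_pw_pe_p^z\Big)\le2^z(1+4^z)\big(F(\mathcal A)+F(\mathcal B)\big).
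$$

Finally, $2^z(1+4^z)\le2\cdot8^z$. ∎

## B TRIMMED CENTERS AND REUSE

*Proof of Theorem 5.1.* If $S$ is empty, then $J(S,T)<1$ forces $T$ to be empty and there is nothing to prove. Otherwise let $x$ and $K=K_x$ be as in the definition of $u=c(S)$. Fix $v\in\mathcal F$ and put

$$
Z=F_T(v)+F_K(u).
$$

We first bound $Z$. Let $q$ be a record of $S$ closest to $v$, and let $y=\pi(q)$. Every $p\in S$ satisfies $d(q,y)\le d(q,v)\le d(p,v)$, and hence $d(p,y)\le3d(p,v)$. The set $S\cap T$ has weight at least $(1-\gamma)\operatorname{wt}(S)$, and $K_y$ is the portion of $S$ of that weight that is cheapest to serve from $y$. Therefore

$$
F_K(u)\le F_{K_x}(x)\le F_{K_y}(y)\le F_{S\cap T}(y)\le3^zF_T(v),
$$

which gives

$$
Z\le(1+3^z)F_T(v)\le4^zF_T(v).\tag{8}
$$

If a record was cut to form $K$, cut it likewise in $S$ and, if present, in $T$. This changes no cost or Jaccard distance, and it makes $K$ a subset of $S$ with $J(K,S)=\gamma$. Thus $J(K,T)\le2\gamma\le1/2$, so $\operatorname{wt}(K\triangle T)\le4\gamma\operatorname{wt}(K\cap T)$. Applying (5) to $d(u,v)$ through each record of $K\cap T$,

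$$
d(u,v)^z\operatorname{wt}(K\triangle T)\le4\gamma\,d(u,v)^z\operatorname{wt}(K\cap T)\le4\gamma\cdot2^{z-1}Z=\tau^zZ.\tag{9}
$$

Now exchange the centers. Form a vector $X$ with an entry $d(p,u)$ for each $p\in T$ and an entry $d(p,v)$ for each $p\in K$. A record of $K\cap T$ contributes both entries. Obtain $Y$ from $X$ by interchanging $u$ and $v$ in the entries that come from $K\triangle T$. In the $\ell_z$ norm with weights $w_p$,

$$
\|X\|^z=F_T(u)+F_K(v),\qquad \|Y\|^z=F_T(v)+F_K(u)=Z.
$$

Each altered entry changes by at most $d(u,v)$, so (9) gives $\|X-Y\|\le\tau\|Y\|$. By Minkowski's inequality and (4),

$$
F_T(u)+F_K(v)\le(1+\tau)^zZ=F_T(v)+F_K(u)+\eta Z/4^z.
$$

Since $u$ is optimal for $K$, we have $F_K(u)\le F_K(v)$. Together with (8), this gives $F_T(u)\le(1+\eta)F_T(v)$. ∎

## C PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.1.* Run Algorithm 1. It reports at most $k$ centers, calls the oracle once per prefix, and otherwise accesses $\mathcal F$ only through $\pi$ and $c$. Steps 1 and 2 ensure that $M_t$ is nondecreasing and that

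$$
F(\mathcal V_t)\le M_t,\qquad F(\mathcal A_t)\le(1+\beta)M_t.\tag{10}
$$

**Quality.** Every solution pays at least $\ell_t$ for $p_t$, so $\mathrm{OPT}(P^{(t)})\ge\mathrm{OPT}(P^{(t-1)})+\ell_t$. If the oracle calls succeed, induction and $\alpha\ge1$ give $M_t\le\alpha\,\mathrm{OPT}(P^{(t)})$.

Write $\mathcal A_t=(A_i,a_i)_{i=1}^k$ and let $S_i$ be the reference of $A_i$. Step 3 ensures $J(S_i,A_i)\le\gamma$. By Theorem 5.1 and (10),

$$
F_{P^{(t)}}(C_t)\le\sum_iF_{A_i}(c(S_i))\le(1+\eta)F(\mathcal A_t)\le(1+\eta)(1+\beta)M_t.
$$

This proves (1). The rest of the proof does not use the success of the oracle.

**Movement of the partition.** Count time $0$ as a reset. Let $s<t$ be consecutive reset times and put $h=t-s$. The clustering $\mathcal A'$ rejected at time $t$ arises from $\mathcal A_s=\mathcal V_s$ by $h$ applications of MergeInsert. By (3), (10), and Step 1,

$$
(1+\beta)M_t<F(\mathcal A')\le M_s+\sum_{j=s}^{t-1}\big(\ell_{j+1}+\mu(\mathcal A_j)\big)\le M_t+\sum_{j=s}^{t-1}\mu(\mathcal A_j).
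$$

Hence some $j$ with $s\le j<t$ has $\mu(\mathcal A_j)>\beta M_t/h\ge0$.

Let $\mathcal B$ be the clustering $\mathcal A_t=\mathcal V_t$ with the records $p_{j+1},\dots,p_t$ removed. Both $\mathcal A_j$ and $\mathcal B$ are clusterings of $P^{(j)}$, and (10) gives $F(\mathcal A_j)+F(\mathcal B)\le3M_t$. Theorem 4.1 then yields $\Delta(\mathcal A_j,\mathcal B)\le6\cdot8^zh/\beta$.

Fewer than $h$ applications of MergeInsert separate $\mathcal A_j$ from $\mathcal A_{t-1}$, and $\mathcal B$ differs from $\mathcal A_t$ in at most $h$ clusters. Thus

$$
\Delta(\mathcal A_{t-1},\mathcal A_t)\le\Delta(\mathcal A_{t-1},\mathcal A_j)+\Delta(\mathcal A_j,\mathcal B)+\Delta(\mathcal B,\mathcal A_t)\le2h+\frac{6\cdot8^zh}{\beta}+h.
$$

The lengths $h$ sum to at most $m$, and a step without a reset moves the clustering by at most $2$. Consequently

$$
\sum_{t=1}^m\Delta(\mathcal A_{t-1},\mathcal A_t)\le5m+\frac{6\cdot8^zm}{\beta}\le\frac{7\cdot8^zm}{\beta}.\tag{11}
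$$

**Amortized renewals.** Let $\Phi_t$ be the sum of the Jaccard distances from the $k$ clusters of $\mathcal A_t$ to their references, so $\Phi_0=0$. Let $N_t$ be the number of renewals at time $t$.

Match the clusters of $\mathcal A_t$ optimally with those of $\mathcal A_{t-1}$, and compare each with the reference of its partner. By the triangle inequality, these distances sum to at most $\Phi_{t-1}+\Delta(\mathcal A_{t-1},\mathcal A_t)$. Choosing the closest old references, as Step 3 does, cannot increase the sum. Each renewal then replaces a term greater than $\gamma$ by zero. Therefore

$$
\Phi_t+\gamma N_t\le\Phi_{t-1}+\Delta(\mathcal A_{t-1},\mathcal A_t).
$$

The trimmed center of an old reference already belongs to $C_{t-1}$, so $|C_t\setminus C_{t-1}|\le N_t$. Summing over $t$ and using $\Phi_m\ge0$, (11), and (4),

$$
\Gamma\le k+\sum_{t=1}^mN_t\le k+\frac{7\cdot8^z\,m}{\beta\gamma}=k+O_z\!\left(\frac{m}{\beta\eta^z}\right).
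$$

This proves (2). ∎
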